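\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\renewcommand{\Re}{\mathop {\rm Re}\nolimits}
\renewcommand{\Im}{\mathop {\rm Im}\nolimits}
\newcommand{\dist}{\mathop {\rm dist}\nolimits}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Numerical Ranges and Spectral Sets: plane waves and the aperture.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be holomorphic in a convex domain $\Omega$. We prove that the supremum of $\|f(A)\|$, over the bounded operators whose closed numerical range lies in $\Omega$, equals the least uniform bound of a family of plane waves with average $f$. With this formula we determine the first-order effect of a small aperture $2\alpha>0$ on the best spectral constant for scalar functions: $C_\Omega=2^{1-2\alpha/\pi}+O(\alpha^{1+1/400})$ as $\alpha\to0$, uniformly in the shape of $\Omega$.
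\end{abstract}

\paragraph{2020 Mathematical subject classifications\,:}47A25 ; 47A12 ; 47A60

\noindent{\bf Keywords\,:}{ numerical range, spectral set, plane wave, aperture}

\section{Introduction}
Let $\Omega\subset\C$ be open and convex. For $f$ holomorphic in $\Omega$ we put
\[
N_\Omega(f)=\sup\{\|f(A)\|\,:\ A\in B(H),\ \overline{W(A)}\subset\Omega\},\qquad C_\Omega=\sup\{N_\Omega(f)\,:\ |f|\le1\text{ in }\Omega\},
\]
where $H$ is any complex Hilbert space and $W(A)$ is the numerical range. Our first result identifies $N_\Omega(f)$, for every $\Omega$ and every $f$:
\begin{equation}\label{eq1}
N_\Omega(f)=\min\Big\{\|F\|_\infty\,:\ f(z)=\frac1{2\pi}\int_0^{2\pi}F\big(\beta,\Im(e^{-i\beta}z)\big)\,d\beta\ \text{ a.e. in }\Omega\Big\}.
\end{equation}
Here $F$ is a bounded Borel function on $[0,2\pi]\times\R$, and $\min\emptyset=\infty$. This is an exact counterpart of von Neumann's inequality for the numerical range.

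Our second result concerns unbounded domains. Let $2\alpha$ be the aperture of $\Omega$, that is, the angle of its recession cone. There is an absolute constant $C$ such that
\begin{equation}\label{eq2}
2^{1-2\alpha/\pi}\le C_\Omega\le 2^{1-2\alpha/\pi}+C\,\alpha^{1+1/400},\qquad\text{if }0<\alpha\le\pi/4 .
\end{equation}
Thus $C_\Omega=2-\frac{4\log2}{\pi}\,\alpha+o(\alpha)$, whatever the shape of $\Omega$.\medskip

The question of how $C_\Omega$ depends on $\alpha$ comes from Crouzeix \cite{cr}. Using the double layer potential, as in \cite{dede,crpa}, he obtained a bound which decreases from $1{+}\sqrt2$ to $1$ as $\alpha$ goes from $0$ to $\pi/2$. Since then Jin \cite{jin} and Lorist and Schwenninger \cite{losc} have proved that, for $f$ holomorphic near $\overline{W(A)}$,
\begin{equation}\label{eq3}
\|f(A)\|\le2\sup_{W(A)}|f| ;
\end{equation}
see \cite{oai} for matrix-valued $f$. We use \eqref{eq3} freely. Applied with $\rho=2-2\alpha/\pi$, Remark 2(ii) of \cite{losc} gives $C_\Omega\le1+\sqrt{1-\alpha/\pi}$. For the sector $S_\alpha=\{z\neq0:|\arg z|<\alpha\}$, Putinar and Tsikalas \cite[Theorem C]{puts} proved
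\begin{equation}\label{eq4}
2^{1-2\alpha/\pi}\le C_{S_\alpha}\le\sqrt{4-8\alpha/\pi},\qquad 0<\alpha\le\pi/4 ,
\end{equation}
the lower bound holding already for rational functions. These two upper bounds decrease from $2$ with slopes $1/(2\pi)$ and $2/\pi$. By \eqref{eq2} the true slope is $(4\log 2)/\pi$, for sectors and for all other domains. The lower bound in \eqref{eq2} is an easy consequence of \eqref{eq4}; the upper bound is the new part.

For ellipses, descriptions of $N_\Omega$ by function theory are due to Agler, Lykova and Young \cite{aly}. The duality argument behind \eqref{eq1} follows a scheme familiar from uniform algebras \cite{clw}. Averages of functions of Hermitian operators are used for semigroups in \cite{all}, and holomorphic functions are represented as averages of first integrals in integral geometry \cite{peuh}.\medskip

\noindent\textbf{Remark.} {\it We do not prove that the error term in \eqref{eq2} vanishes for small $\alpha$, and we have not tried to optimize its exponent. It does not vanish for all $\alpha$. Take $\alpha=\pi/4$ and $\Omega=\{|z|<1\}+S_\alpha$, a proper subset of $-\sqrt2+S_\alpha$. By the Schwarz lemma, a Riemann map $f$ of $\Omega$ with $f(0)=0$ has $|f'(0)|>1/\sqrt2$. Nilpotent $2\times2$ matrices then give $C_\Omega\ge2|f'(0)|>\sqrt2$.}

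\section{Plane waves}
We write $z_\beta=\Im(e^{-i\beta}z)$ and $A_\beta=\Im(e^{-i\beta}A)$, and we denote by $E_\beta$ the image of a set $E$ under $z\mapsto z_\beta$. For a form $\ell(z)=c\Re z+c'\Im z$ with $c,c'\in\C$, we put $\ell(A)=c\Re A+c'\Im A$, so that $W(\ell(A))=\ell(W(A))$.

\begin{lemma}\label{l1}
Let $\overline{W(A)}\subset\Omega$, let $F$ be a bounded Borel function, and set $\Psi(z)=\frac1{2\pi}\int_0^{2\pi}F(\beta,z_\beta)\,d\beta$.

a) If $\Psi=f$ a.e.\ in $\Omega$, with $f$ holomorphic, then $\|f(A)\|\le\|F\|_\infty$.

b) Assume that each $F(\beta,\cdot)$ is continuous on $\Omega_\beta$, and that $\Psi=\sum h_j\circ\ell_j$ in $\Omega$, a finite sum with $\ell_j$ bijective and $h_j$ holomorphic in $\ell_j(\Omega)$. Then $\frac1{2\pi}\int_0^{2\pi}F(\beta,A_\beta)\,d\beta=\sum h_j(\ell_j(A))$.
\end{lemma}
\begin{proof}
We use the Weyl calculus \cite{and}. By the Paley--Wiener--Schwartz theorem, there is an operator-valued distribution $\mathcal W$, supported in $\overline{W(A)}$, with $\mathcal W(e^{\ell})=e^{\ell(A)}$ for all $\ell$. Polynomial approximation gives $\mathcal W(h\circ\ell)=h(\ell(A))$ in two cases: when $\ell$ is real and $h$ is smooth, and when $h$ is holomorphic near $\ell(\overline{W(A)})$.

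Convolve $\Psi$ with a radial mollifier. This replaces each $F(\beta,\cdot)$ by a smooth function bounded by $\|F\|_\infty$, and it leaves a holomorphic $f$ unchanged. Applying $\mathcal W$ gives a). It also gives b), on letting the radius of the mollifier tend to $0$.
\end{proof}

With $\lambda=e^{2i\beta}$ we have $z-\lambda\bar z=2ie^{i\beta}z_\beta$. So a polynomial $G(\lambda,w)$ defines plane waves $G(\lambda,z-\lambda\bar z)$. By the mean value property their average is $G(0,z)$, and likewise
\begin{equation}\label{eq5}
\frac1{2\pi}\int_0^{2\pi}G(\lambda,A-\lambda A^*)\,d\beta=G(0,A).
\end{equation}

\begin{lemma}\label{l2}
Let $E$ be compact and convex, let $P$ be a polynomial, and set $\Sigma=\{(\lambda,z-\lambda\bar z):|\lambda|=1,\ z\in E\}$. Then
\[
\sup_{W(A)\subset E}\|P(A)\|=\inf\{\max_\Sigma|G|\,:\ G\text{ polynomial},\ G(0,\cdot)=P\}.
\]
\end{lemma}
\begin{proof}
The inequality $\le$ follows from \eqref{eq5} and the spectral theorem for $A_\beta$. Assume that the infimum $N$ is positive. By the Hahn--Banach theorem there are a probability measure $m$ on $\Sigma$ and a unimodular function $V$ such that, in $L^2(m)$,
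\[
\langle P(w),V\rangle=N,\qquad\langle\lambda G,V\rangle=0\quad\text{for all polynomials }G.
\]
Let $\mathcal P$ be the closure of the polynomials in $L^2(m)$, let $H=\mathcal P\ominus\lambda\mathcal P$, and let $A$ be the compression to $H$ of multiplication by $w$. The space $\lambda\mathcal P$ is invariant under $w$, so $P(A)$ maps the projection of $1$ on $H$ to the projection of $P(w)$. Since $V\perp\lambda\mathcal P$, we get $\|P(A)\|\ge N$.

It remains to see that $W(A)\subset E$. Take a unit vector $v\in H$. As $\langle\lambda^nv,v\rangle=0$ for $n\ge1$, the variable $\lambda$ is uniformly distributed under $|v|^2m$. The conditional mean of $w$ given $\lambda$ has Fourier coefficients $c_n=\langle\lambda^{-n}wv,v\rangle$. They vanish for $n<0$, and $c_0=\langle Av,v\rangle$. The relation $\bar w=-\bar\lambda w$ on $\Sigma$ gives $c_{1-n}=-\overline{c_n}$. Hence the conditional mean is $c_0-\lambda\overline{c_0}$. For almost every $\lambda$ it lies in the segment $\{z-\lambda\bar z:z\in E\}$. So $(c_0)_\beta\in E_\beta$ for all $\beta$, which means that $c_0\in E$.
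\end{proof}

\begin{theorem}\label{t3}
Formula \eqref{eq1} holds for every open convex set $\Omega$ and every $f$ holomorphic in $\Omega$.
\end{theorem}
\begin{proof}
Lemma \ref{l1}a) gives one inequality. Assume $N_\Omega(f)<\infty$. Exhaust $\Omega$ by compact convex sets $E^n$, and choose polynomials $P_n$ with $|f-P_n|\le1/n$ on $E^n$. By \eqref{eq3} and Lemma \ref{l2}, on $E^n$ the polynomial $P_n$ is an average of plane waves $F_n$ bounded by $N_\Omega(f)+3/n$. Set $F_n(\beta,t)=0$ for $t\notin E^n_\beta$. A weak* cluster point of $(F_n)$ in $L^\infty(d\beta\,dt)$ is bounded by $N_\Omega(f)$. It represents $f$, as one sees by integrating against test functions supported in $\Omega$.
\end{proof}

In particular, \eqref{eq3} is equivalent to a statement without operators: on a convex domain, a holomorphic function bounded by $1$ is an average of plane waves bounded by $2$.

\section{The estimate in the case of bounded operators}
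We put $\theta=2\alpha/\pi$, $a=\tan\alpha$ and $\eta=\theta^{1/4}$. The constants $C$, $c$ and those implied by $O(\cdot)$ are absolute. In view of \eqref{eq3} we may assume that $\theta$ is small.

The source of the factor $\log2$ is the following. A line meets $\partial\Omega$ twice, except for a proportion $\theta$ of the directions, in which it meets $\partial\Omega$ once. The arithmetic mean of this number is $2-\theta$, and its geometric mean is $2^{1-\theta}$. We show that a nearly extremal $f$ oscillates so much that the dependence on the direction becomes almost holomorphic, and then the geometric mean prevails.\medskip

By polynomial approximation and compression to Krylov subspaces, we may assume that $A$ is a matrix. After a rotation, $\Omega$ contains $W(A)+\{|z|\le\varepsilon\}+\overline{S_\alpha}$ for some $\varepsilon>0$. Smoothing this set and translating, we may replace $\Omega$ by
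\[
\Omega=\{r+it\,:\ r>\gamma(t)\}\supset W(A),
\]
where $\gamma$ is smooth and convex, $\min\gamma=\gamma(0)=0$, and $\gamma'(t)=\pm1/a$ for $\pm t$ large. By Carath\'eodory's approximation theorem, we may assume that $f$ is a finite Blaschke product composed with a Riemann map. Then $f$ is smooth and unimodular on $\partial\Omega$. It belongs to the algebra $\mathcal A(\Omega)$ of holomorphic functions continuous on $\overline\Omega\cup\{\infty\}$.

Let $T=f(A)$ and $\kappa=\|T\|$, and choose unit vectors with $Tx=\kappa y$, $T^*y=\kappa x$. There is nothing to prove unless $\kappa\ge2^{1-\theta}$, so we assume this. Then $\kappa=2+O(\theta)$.

For $\beta\in J=(\alpha,2\pi-\alpha)$ and $t\in\Omega_\beta$, let $\sigma(\beta,t)$ be the point where the line $\{z_\beta=t\}$, oriented by $e^{i\beta}$, leaves $\Omega$. Integrals over $J$ are taken with respect to $d\beta/\pi$, whose total mass is $\rho=2-\theta$. We denote by $(\cdot,\cdot)$ and $\|\cdot\|_J$ the inner product and norm of $L^2(J;H)$, and we regard vectors of $H$ as constant functions. For $\varphi$ continuous and bounded on $\partial\Omega$ (oriented counterclockwise), we set
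\[
M_\varphi(\beta)=\varphi(\sigma(\beta,A_\beta)),\qquad K\varphi(\sigma_0)=\frac1\pi\int_{\partial\Omega\setminus\{\sigma_0\}}\varphi(\sigma)\,d\arg(\sigma-\sigma_0).
\]
The kernel of $K$ is nonnegative, with mass $1-\theta$. For $h\in\mathcal A(\Omega)$ and $z\in\Omega$,
\[
\int_Jh(\sigma(\beta,z_\beta))=\frac1\pi\int_{\partial\Omega}h(\sigma)\,d\arg(\sigma-z)=h(z)+\overline{g(z)},
\]
where $g$ is holomorphic in $\Omega$, continuous in $\overline\Omega$, and equal to $K\bar h$ on $\partial\Omega$. This is \cite[Lemma 1]{cr} for rational $h$ vanishing at $\infty$. It is clear for constants, and the general case follows by density. Moreover $g\in\mathcal A(\Omega)$, because a bounded arc is seen under a small angle from far away. Lemma \ref{l1}b) now gives
\begin{equation}\label{eq6}
\int_JM_h=h(A)+g(A)^*,\qquad\|g\|_\infty\le\|h\|_\infty .
\end{equation}
Finally we introduce the unitary operator $Q=M_f$ and
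\[
u=Q^*y-x,\qquad\nu(\beta)=\|u(\beta)\|,\qquad\bar\nu=\frac1\rho\int_J\nu .
\]

\begin{lemma}\label{l4}
We have $\|u\|_J+\|T^*x\|\le C\eta$ and
\begin{equation}\label{eq7}
\frac12\int_J(\nu-\bar\nu)^2\le2-\theta-\kappa+C\theta^{3/2}.
\end{equation}
\end{lemma}
\begin{proof}
\textit{a) An identity.} We use the telescoping argument of \cite[Lemma 1]{losc}. Put $x_n=T^{*n}x$, so that $\|x_n\|\le2$. By \eqref{eq6}, $\int_JQ^n=T^n+E_n^*$, where $E_n$ commutes with $T$. Hence, for $n\ge1$,
\[
\kappa\,(Q^nx_{n-1},y)=\kappa^2\|x_{n-1}\|^2+\langle x_n,E_nx\rangle,\qquad(Q^nx_n,x)=\|x_n\|^2+\langle x_n,E_nx\rangle .
\]
Subtract, divide by $\kappa^n$ and sum. Since $\Re(Qx,y)=\rho-\frac12\|u\|_J^2$, we obtain
\begin{equation}\label{eq8}
\rho-\kappa=\frac12\|u\|_J^2+\sum_{n\ge1}\kappa^{-n}\big((\kappa-1)\|x_n\|^2-\Re(Q^nx_n,u)\big).
\end{equation}
As $\kappa$ and $\rho$ are both $2+O(\theta)$, this shows that $\sum_{n\ge1}2^{-n-1}\|u-Q^nx_n\|_J^2=O(\theta)$. Writing $\approx$ for equality up to $O(\sqrt\theta)$, we thus have $Q^*u\approx x_1$ and $Q^{*2}u\approx x_2$.\medskip

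\textit{b) Use of plane waves.} Choose a polynomial $P$ with $|P|\le1$ on $W(A)$ and $\|P(A)-T\|\le\theta$. By \eqref{eq3} and Lemma \ref{l2} with $E=W(A)$, there is a polynomial $G$ with $G(0,\cdot)=P$ and $|G|\le2+\theta$ on $\Sigma$. Then $U(\beta)=G(\lambda,A-\lambda A^*)/(2+\theta)$ is a contraction. It is a function of $A_\beta$, so it commutes with $Q$. By \eqref{eq5}, $\int_JU=T+O(\theta)$. In particular $(Ux,y)=2+O(\theta)$, whence $U^*y\approx x$. Using $Q^*y=u+x$, we find
\begin{align*}
(u,x)&\approx(Uu,y)=(UQ^*u,u+x)=(UQ^{*2}u,Q^*u)+(UQ^*u,x)\\
&\approx\langle Tx_2,x_1\rangle+\langle Tx_1,x\rangle=\|x_2\|^2+\|x_1\|^2 .
\end{align*}
But $\Re(u,x)=-\frac12\|u\|_J^2$. So $\|u\|_J^2+\|x_1\|^2=O(\sqrt\theta)$, which is the first assertion.\medskip

\textit{c) Proof of \eqref{eq7}.} The vector $x_n$ does not depend on $\beta$, so $|(Q^nx_n,u)|\le\rho\,\bar\nu\,\|x_n\|$. Minimizing each term over $\|x_n\|$, we see that the sum in \eqref{eq8} is at least
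\[
-\frac{\rho^2\bar\nu^2}{4(\kappa-1)^2}=-\frac\rho2\,\bar\nu^2\,(1+O(\theta)).
\]
Since $\int_J(\nu-\bar\nu)^2=\|u\|_J^2-\rho\bar\nu^2$ and $\bar\nu^2=O(\sqrt\theta)$, this gives \eqref{eq7}.
\end{proof}

From $y=Tx/\kappa$ and \eqref{eq3} we deduce that, for $g$ holomorphic and bounded in $\Omega$,
\begin{equation}\label{eq9}
|\langle g(A)y,x\rangle|=\kappa^{-1}|\langle g(A)x,T^*x\rangle|\le C\eta\,\|g\|_\infty .
\end{equation}
Let $p$ be the positive measure of mass $\rho$ on $\partial\Omega$ defined by $\int\varphi\,dp=(M_\varphi x,x)$.

\begin{lemma}\label{l5}
a) If $h\in\mathcal A(\Omega)$ and $\|h\|_\infty\le1$, then $\big|\int(h-Kh)\,dp\big|+\big|\int hf\,dp\big|\le C\eta$.

b) If $b\in\Omega$, $d=\dist(b,\partial\Omega)$ and $q\ge1$, then $p(\{|\sigma-b|\le qd\})\le Cq^{3/2}\sqrt\eta$.
\end{lemma}
\begin{proof}
a) We have $\int h\,dp=(M_hx,Q^*y)+O(\eta)=(M_{hf}x,y)+O(\eta)$. By \eqref{eq6} and \eqref{eq9}, this equals $\langle Th(A)x,y\rangle+O(\eta)$. Therefore
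\[
\int h\,dp=2\langle h(A)x,x\rangle+O(\eta).
\]
Applied to $hf$, this gives $\int hf\,dp=2\langle h(A)x,T^*x\rangle+O(\eta)=O(\eta)$. Applied to $h$ and to the function $g$ of \eqref{eq6}, it gives
\[
\int h\,dp=\langle h(A)x,x\rangle+\overline{\langle g(A)x,x\rangle}=\frac12\int h\,dp+\frac12\int Kh\,dp+O(\eta).
\]

b) Let $\phi$ be a Riemann map of $\Omega$ with $\phi(b)=0$, and let $h=\overline{\phi'(b)}\,(\phi-\phi(\infty))$. Then $\|h\|_\infty\le2/d$. On $\partial\Omega$ we have $\bar h=\phi'(b)(1/\phi-1/\phi(\infty))$. This function extends meromorphically to $\Omega$, with a single pole, at $b$, of residue $1$. Its Cauchy transform is therefore $g=\bar h-1/(z-b)$, and a) yields
\[
\Big|\int\frac{dp(\sigma)}{\sigma-b}\Big|\le\frac{C\eta}d .
\]
The same bound holds with $b+s$ in place of $b$ for $s\ge0$, since $\dist(b+s,\partial\Omega)\ge d$. We integrate it by means of
\[
\frac1\pi\int_0^X\sqrt{\frac{X-s}s}\,\frac{ds}{s-\xi}=\sqrt{1-X/\xi}-1,\qquad\xi=\sigma-b,\quad X=d/\eta ,
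\]
and get $\int\Re\sqrt{1-X/\xi}\,dp\le C$. The integrand is nonnegative. We may assume $q\le1/(2\eta)$. If $|\xi|\le qd$, then $|1-X/\xi|\ge1/(2q\eta)$. Also $|\arg(1-X/\xi)|\le|\arg(-\xi)|\le\pi-1/q$, because $\xi$ is at distance at least $d$ from $[0,\infty)$. So the integrand is at least $c\,q^{-3/2}\eta^{-1/2}$ at these points.
\end{proof}

We now cut $\Omega$ into long flat pieces. Put
\[
\delta=\theta^{1/160},\qquad L=\delta^{-2},\qquad\text{so that }\sqrt\eta=\delta^{20}.
\]
The section of $\Omega$ at abscissa $r>0$ is an interval $-t_-(r)<t<t_+(r)$, of width $\omega(r)=t_+(r)+t_-(r)$. The functions $t_\pm$ are positive and concave, and $\omega(r)/r$ decreases from $\infty$ to $2a$. Define $R$ by $\omega(R)=\delta^8R$. For $r\ge R$ we have
\[
a\le t_\pm'(r)\le t_\pm(r)/r\le\delta^8,
\]
and the midpoint of the section is at distance at least $\omega(r)/4$ from $\partial\Omega$. Lemma \ref{l5}b), applied at the midpoint for $r=R$, gives
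\begin{equation}\label{eq10}
p(\{\Re\sigma\le3R\})\le C\delta^{-12}\sqrt\eta=C\delta^8 .
\end{equation}

Map $\Omega$ conformally onto the strip $|\Im z|<1$, with $0$ and $\infty$ sent to its two ends. Let $\Gamma\subset\Omega$ correspond to the real axis, and let $z\mapsto z^\#$ correspond to conjugation. Center $\Omega$ at the midpoint of a section with $r\ge3R/2$, and rescale it by $\omega(r)$. As $\theta\to0$, the result converges to the strip $|\Im z|<1/2$, uniformly in $\Omega$ and $r$. The imaginary part of the conformal map, which is the bounded harmonic function with boundary values $\pm1$, converges to $\pm 2\Im z$. Hence, for small $\theta$, the part of $\Gamma$ with $r\ge3R/2$ is a graph over $r$, of slope at most $1/100$, which stays within $\omega(r)/100$ of the midpoints.

Set $r_0=2R$ and $r_{j+1}=r_j+L\omega(r_j)$. Let $\psi_j(z)$ be the piecewise affine function of $\Re z$ which equals $1$ at $r_j$ and $0$ at the other nodes. On $[r_{j-10},r_{j+10}]$, both $r$ and $\omega$ vary by a factor $1+O(\delta^6)$. We call an index $j\ge10$ \emph{good} if
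\begin{itemize}
\item[(G1)] each of $t_+'$, $t_-'$ varies by a factor at most $1+\delta$ on $[r_{j-10},r_{j+10}]$;
\item[(G2)] $\int_{\Gamma\cap\{r_{j-1}\le\Re z\le r_{j+1}\}}|f|^2\,|dz|\le\delta^2\omega(r_j)$.
\end{itemize}

\begin{lemma}\label{l6}
There is a finite sum $\tau=\sum\psi_j$, over good indices, such that $\int(1-\tau)\,dp\le C\delta$.
\end{lemma}
\begin{proof}
By \eqref{eq10}, it suffices to show that the supports of the $\psi_j$, for the indices $j\geq 10$ which are not good, cover a set of $p$-measure $O(\delta)$.

The functions $\log t_\pm'$ are monotone, with values in $[\log a,0]$. So (G1) fails for at most $C\delta^{-1}\log(1/\theta)$ indices. By Lemma \ref{l5}b), each support has measure at most $CL^{3/2}\sqrt\eta=C\delta^{17}$. This settles (G1).

For (G2) we use $h(z)=f(z)\overline{f(z^\#)}$, which belongs to $\mathcal A(\Omega)$ and equals $|f|^2$ on $\Gamma$. Lemma \ref{l5}a) gives $\int Kh\,dp=O(\eta)$. Let $\sigma\in\partial\Omega$ with $r=\Re\sigma\ge2R$, say on the upper side. Use the coordinate $\xi=i+(z-\sigma)/\omega(r)$, in which $\sigma$ becomes $i$. The lower side becomes a graph through $0$, of slope at most $\delta^8$. Let $\Lambda$ be its part with $|\Re\xi|\le\delta^{-7}$. On $\Lambda$,
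\[
d\arg(\xi-i)-\frac{d\xi}{1+\xi^2}=\frac1{2i}\Big(\frac{d\xi}{\xi+i}-\frac{d\bar\xi}{\bar\xi+i}\Big)=O(\delta^8)\,\frac{|d\xi|}{1+|\xi|}.
\]
In particular $\Lambda$ carries mass $1-O(\delta^7)$ for the kernel of $K$ at $\sigma$. The rest of $\partial\Omega$ thus carries mass $O(\delta^7)$. By Cauchy's theorem we can move the path from $\Lambda$ to $\Gamma$, and we get
\[
Kh(\sigma)=\frac1\pi\int_{\Gamma\cap\{|\Re\xi|\le\delta^{-7}\}}|f|^2\,\frac{d\xi}{1+\xi^2}+O(\delta^7).
\]
On this path $0.4\le\Im\xi\le0.6$, so $|\arg(1+\xi^2)|\le\arctan\frac34$, and $d\xi$ is nearly horizontal. Consequently
\[
e(\sigma):=\int_{\Gamma\cap\{|\Re\xi|\le3L\}}|f|^2\,|d\xi|\le CL^2\big(\Re Kh(\sigma)+C\delta^7\big).
\]
The lower side is treated in the same way. Integrating and using \eqref{eq10}, we find $\int_{\Re\sigma\ge2R}e\,dp\le C\delta^3$. If (G2) fails for $j$, then $e\ge\delta^2/2$ on the support of $\psi_j$. Markov's inequality concludes the proof.
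\end{proof}

For $\zeta\notin\R$ let $\ell_\zeta(z)=\Im z-\zeta\Re z$ and
\[
\mathcal C_\zeta\varphi(z)=\frac1{2\pi i}\int_{\partial\Omega}\varphi(\sigma)\,\frac{d\ell_\zeta(\sigma)}{\ell_\zeta(\sigma-z)},\qquad z\notin\partial\Omega .
\]
This is a holomorphic function of $\ell_\zeta(z)$. In particular $\mathcal C_i$ is the usual Cauchy transform, and $\mathcal C_{-i}\varphi$ is antiholomorphic. We put $\zeta_s=s-ia\sqrt\delta$ for $-a\le s\le a$.

\begin{lemma}\label{l7}
There is a compactly supported Lipschitz function $\varphi$ on $\partial\Omega$ such that $|\varphi-\tau f|\le C\delta$ and, in $\Omega$,
\[
|\mathcal C_{\zeta_s}\varphi|\le C\sqrt\delta\quad(-a\le s\le a),\qquad|\mathcal C_{-i}\varphi|\le C\log(1/\theta).
\]
\end{lemma}
\begin{proof}
We parametrize $\partial\Omega$ by $t=\Im\sigma$. Given $t_0$, the divided difference $\Delta(t)=\frac{\gamma(t)-\gamma(t_0)}{t-t_0}$ is nondecreasing, and $|\Delta|\le1/a$. We have $\ell_\zeta(\sigma(t)-\sigma(t_0))=(t-t_0)(1-\zeta\Delta(t))$. So, for Lipschitz $\varphi$ with compact support, the Plemelj formula reads
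\begin{equation}\label{eq11}
-\mathcal C_\zeta\varphi(\sigma(t_0))=\Pi\varphi(t_0)+\frac1{2\pi i}\int_\R\varphi\,\frac{d\Delta}{\Delta-1/\zeta},\qquad\Pi\varphi(t_0)=\frac1{2\pi i}\int_\R\frac{\varphi(t)\,dt}{t-t_0-i0}.
\end{equation}
On the left, the limit is taken from inside $\Omega$ if $\Im\zeta<0$, and from outside if $\Im\zeta>0$.\medskip

\textit{a) One arc.} Fix an index $j$ occurring in $\tau$, and one of the two sides of $\partial\Omega$. Let $\psi_I$ be the restriction of $\psi_j$ to this side, let $I$ be its support in the variable $t$, and let $t_I=\dist(0,I)$. From the bounds on $t_\pm'$ we get $at_I\le|I|\le t_I$. By (G1), the concentric interval $3I$ corresponds to abscissas in $[r_{j-10},r_{j+10}]$. Hence $\gamma'$ varies by a factor at most $1+\delta$ on $3I$, and the intervals $3I$ have bounded overlap.

Write $\omega=\omega(r_j)$. Let $D$ be the region between this side and $\Gamma$, with $r_{j-1}<\Re z<r_{j+1}$. In $D$ we have $|\bar\partial(\psi_jf)|\le C/(L\omega)$. Apply Green's formula to $\psi_jf$ on the part of $D$ between two vertical lines. By (G2) and the Cauchy--Schwarz inequality, the integral of $\psi_If\,d\sigma$ over any subarc is $O(\omega)$. Since $d\sigma/dt=\gamma'+i$ is constant on $I$ up to a factor $1+O(\delta)$, it follows that
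\begin{equation}\label{eq12}
\Big|\int_{I'}\psi_If\,dt\Big|\le C\delta|I|\quad\text{for every interval }I'.
\end{equation}
Next let $t_0\in3I$. Apply Green's formula in $D$ to $\psi_jf/(z-z_0)$, with $z_0$ tending to $\sigma(t_0)$ from outside $\Omega$. The area term is $O(L^{-1}\log L)$. The integral over $\Gamma$ is $O(\delta)$, by (G2) and the Cauchy--Schwarz inequality. So the exterior limit of $\mathcal C_i(\psi_If)$ at $\sigma(t_0)$ is $O(\delta)$. On $I$, the function $\Delta$ varies by a factor at most $1+\delta$. Hence \eqref{eq11} with $\zeta=i$ gives $\Pi(\psi_If)(t_0)=O(\delta)$.

Put $\varphi_I=\psi_I(f-c_I)$, with the constant $c_I$ chosen so that $\int\varphi_I\,dt/t=0$. By \eqref{eq12}, $c_I=O(\delta)$. Therefore $\varphi_I$ also satisfies \eqref{eq12}, and $\Pi\varphi_I=O(\delta)$ on $3I$. Outside $3I$, and near $0$, we integrate by parts. We obtain
\begin{align*}
|\Pi\varphi_I(t_0)|&\le\frac{C\delta|I|}{|I|+\dist(t_0,I)}&&\text{for all }t_0,\\
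|\Pi\varphi_I(t_0)|&\le\frac{C\delta|I|\,|t_0|}{t_I^2}&&\text{for }|t_0|\le t_I/2 .
\end{align*}

\textit{b) Summation.} Let $\varphi=\sum_I\varphi_I$. Then $|\varphi-\tau f|\le C\delta$ and $\Pi\varphi(0)=0$. For $t_0\neq0$, the bounded overlap gives
\begin{equation}\label{eq13}
|\Pi\varphi(t_0)|\le C\delta\int_{|t|\le4|t_0|}\frac{dt}{a|t|+|t-t_0|}+C\delta\int_{|t|\ge2|t_0|}\frac{|t_0|\,dt}{t^2}\le C\delta\log(1/\theta).
\end{equation}
We claim that
\begin{equation}\label{eq14}
\Big|\int_{I'}\varphi\,d\Delta\Big|\le C\delta/a\quad\text{for every }t_0\text{ and every interval }I'.
\end{equation}
There is a bounded number of intervals $I$ with $t_0\in3I$, and each contributes $O(\delta/a)$ by (G1). For the others we use $\Delta''=(\gamma''-2\Delta')/(t-t_0)$ and $|t-t_0|\ge|I|$ on $I$. Integration by parts and \eqref{eq12} give
\[
\Big|\int_{I'}\varphi_I\,d\Delta\Big|\le C\delta\Big(\int_I\Delta'+|I|\int_I|\Delta''|\Big)\le C\delta\int_I(\Delta'+\gamma'').
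\]
As $\int_\R\Delta'=\int_\R\gamma''=2/a$, the claim follows.\medskip

\textit{c) Conclusion.} We have $|\Im(1/\zeta_s)|\ge\sqrt\delta/(2a)$, and $\Delta$ is monotone. So the supremum and the total variation of $1/(\Delta-1/\zeta_s)$ are $O(a/\sqrt\delta)$. By \eqref{eq14}, the integral against $d\Delta$ in \eqref{eq11} is $O(\sqrt\delta)$ for $\zeta=\zeta_s$. For $\zeta=-i$, it is at most $C\int d\Delta/(1+|\Delta|)\le C\log(1/\theta)$. Together with \eqref{eq13}, this proves both estimates on $\partial\Omega$. They extend to $\Omega$ by the maximum principle.
\end{proof}

\begin{theorem}\label{t8}
Every open convex set $\Omega$ of aperture $2\alpha$, with $0<\alpha\le\pi/4$, satisfies \eqref{eq2}.
\end{theorem}
\begin{proof}
\textit{a) Almost holomorphic dependence on the direction.} Let $k=\tan\beta$ be the slope, and let $\zeta=\zeta_s$. We have
\[
\Big(\frac1{k-\zeta}-\frac1{i-\zeta}\Big)\,d\beta=\frac1{1+\zeta^2}\,d\log\frac{k-\zeta}{k+i},
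\]
and $(k-\zeta)/(k+i)=\ell_\zeta(\sigma-z)/\ell_{-i}(\sigma-z)$ when $\beta=\arg(\sigma-z)$. Hence, for $z\in\Omega$ and the function $\varphi$ of Lemma \ref{l7},
\[
\int_J\Big(\frac1{k-\zeta}-\frac1{i-\zeta}\Big)\varphi(\sigma(\beta,z_\beta))=\frac{2i}{1+\zeta^2}\big(\mathcal C_\zeta\varphi(z)-\mathcal C_{-i}\varphi(z)\big).
\]
Lemma \ref{l1}b) turns this into an identity between operators. By \eqref{eq3}, applied to $\ell_\zeta(A)$, the operator coming from $\mathcal C_\zeta\varphi$ has norm $O(\sqrt\delta)$. The operator coming from $\mathcal C_{-i}\varphi$ has the form $g(A)^*$ with $\|g\|_\infty\le C\log(1/\theta)$, so \eqref{eq9} applies to it. We obtain
\begin{equation}\label{eq15}
\int_J\Big(\frac1{k-\zeta_s}-\frac1{i-\zeta_s}\Big)\langle M_\varphi x,y\rangle=O(\sqrt\delta).
\end{equation}

\textit{b) An outer function.} With the principal logarithm, define
\[
\chi(k)=\exp\Big(\frac{\log2}{\pi i}\,\log\frac{k-\zeta_a}{k-\zeta_{-a}}\Big).
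\]
This function is holomorphic and bounded by $2$ off the segment $[\zeta_{-a},\zeta_a]$, and $\chi(\infty)=1$. By Cauchy's formula, $\chi(k)-1=\int_{-a}^aj(s)\,ds/(k-\zeta_s)$ with $|j|\le1$. Moreover
\[
\chi(i)=1+\theta\log2+O(\theta^2),\qquad\int_J|\chi-1|\le C\theta\log(1/\theta).
\]
For real $k$ we have $|\chi(k)|=2^{v(k)}$, where $v\in(0,1)$ is the Poisson integral of the indicator function of $[-a,a]$ at height $a\sqrt\delta$. In particular $0\le|\chi|-1\le v$. The interval $J$ covers the slopes $|k|>a$ twice and the slopes $|k|<a$ once. So
\begin{equation}\label{eq16}
\int_J(|\chi|-1)\le2\int_\R\frac{v\,dk}{\pi(1+k^2)}-\int_{-a}^a\frac{v\,dk}{\pi(1+k^2)}\le\theta+C\theta\sqrt\delta\,\log(1/\delta).
\end{equation}

Put $Y(\beta)=\langle M_{\tau f}x,y\rangle=\langle M_\tau x,Q^*y\rangle$, so that $|Y|\le1$. By Lemmas \ref{l4} and \ref{l6}, $\int_JY=\int\tau\,dp+O(\eta)=2+O(\delta)$. Integrate \eqref{eq15} against $j(s)\,ds$, and replace $\varphi$ by $\tau f$. This gives $\int_J(\chi-\chi(i))Y=O(\theta\sqrt\delta)$, whence
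\begin{equation}\label{eq17}
\Re\int_J(\chi-1)Y=2\theta\log2+O(\theta\sqrt\delta).
\end{equation}

\textit{c) The upper bound.} Let $\chi_0=\chi/|\chi|$ and $q=|\chi_0-1|\le2|\chi-1|$. For each $\beta$, since $0\le M_\tau\le I$,
\begin{align*}
2\Re\big((\chi_0-1)Y\big)&=\|M_\tau^{1/2}u\|^2-\|M_\tau^{1/2}(u+(1-\chi_0)x)\|^2\\
&\le\nu^2-(\nu-q)_+^2\le(\nu-\bar\nu)^2+2q\bar\nu .
\end{align*}
The first inequality holds because $\nu^2-(\nu-q)_+^2$ is a nondecreasing function of $\nu\ge0$. The second is immediate for $\nu\le q$; for $\nu\ge q$ the difference of its two sides is $(\nu-\bar\nu-q)^2$. Therefore
\[
\Re\big((\chi-1)Y\big)\le(|\chi|-1)+\tfrac12(\nu-\bar\nu)^2+2\bar\nu\,|\chi-1|.
\]
We integrate over $J$, and use \eqref{eq7}, \eqref{eq16}, \eqref{eq17} and $\bar\nu=O(\eta)$. The result is
\[
2\theta\log2\le\theta+(2-\theta-\kappa)+C\theta\sqrt\delta\,\log(1/\delta).
\]
Since $\sqrt\delta=\theta^{1/320}$ and $2-2\theta\log2\le2^{1-\theta}$, we get $\kappa\le2^{1-\theta}+C\theta^{1+1/400}$.\medskip

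\textit{d) The lower bound.} We return to the original $\Omega$. After a translation and a rotation, $\overline{S_\alpha}\subset\Omega$. As $\varepsilon\to0$, the closures of the sets $\varepsilon\Omega$ in the Riemann sphere decrease to that of $S_\alpha$. So $\sup_{\varepsilon\Omega}|f|\to\sup_{S_\alpha}|f|$ for every rational $f$ bounded in $S_\alpha$. Since $C_{\varepsilon\Omega}=C_\Omega$, the lower bound in \eqref{eq4} gives $C_\Omega\ge2^{1-\theta}$.
\end{proof}

\section{The case of unbounded operators}
Let $A$ be a closed, densely defined operator with $W(A)\subset\Omega$. Let $f=P_1/P_2$ be a rational function in lowest terms, bounded in $\Omega$ and at infinity, whose poles lie in the resolvent set of $A$. Then
\[
\|f(A)\|\le N_\Omega(f)\le C_\Omega\sup_{z\in\Omega}|f(z)| .
\]
So the bound given by \eqref{eq1}, and the upper bound in \eqref{eq2} when $0<\alpha\le\pi/4$, apply to $A$ with the same constants.

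To see this, let $n=\deg P_2\ge\deg P_1$. Take $v\in D(A)$ and put $v_0=P_2(A)^{-1}v$, which belongs to $D(A^{n+1})$. The space spanned by $v_0,Av_0,\dots,A^nv_0$ is contained in $D(A)$, and the compression $B$ of $A$ to this space is a matrix with $W(B)\subset\Omega$. We have $P_j(B)v_0=P_j(A)v_0$ for $j=1,2$. Hence $f(A)v=f(B)v$, and $\|f(A)v\|\le N_\Omega(f)\|v\|$. The density of $D(A)$ completes the proof.

\end{document}
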